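\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\DL}{\Delta_{\mathrm{Lu}}}
\newcommand{\DA}{\Delta_{\mathrm{all}}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{\bf How much $l_2$ sensitivity can be saved\\ by going beyond Luenberger observers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $l_2$ sensitivity of observers when adjacent signals differ by a deviation that decays like $\alpha^k$. Put $\Lambda=1+\log\frac1{1-\alpha}$. For a detectable linear system with $p$ outputs, we compare the convergent Luenberger observers with all strictly causal observers, linear or not, that converge uniformly on a ball of initial states. We show that the larger class lowers the infimal sensitivity by at most a factor of order $\min\{\sqrt{p\Lambda},\Lambda^2\}$. For every $\alpha$ close enough to $1$, we construct a positive single output system for which a linear observer of higher order gains a factor of order $\sqrt\Lambda$. For fixed $p$, the largest possible gain therefore has order exactly $\sqrt\Lambda$ as $\alpha\to1$.
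\end{abstract}

\section{Introduction}
State estimates for traffic, epidemic and population models are computed from data about individuals. One way to publish such estimates under differential privacy is the Gaussian mechanism, which adds white noise in proportion to the $l_2$ sensitivity of the estimator \cite{LP}. It is therefore useful to know how small this sensitivity can be.

Le Ny \cite{LeNy} used contraction analysis to bound the sensitivity of observers of Luenberger type, for an adjacency relation in which the contribution of an individual decays at a geometric rate $\alpha$. McGlinchey and Mason took up the question for positive linear systems. They bounded the $l_1$ sensitivity \cite{MM20} and the $l_2$ sensitivity \cite{MM18} in terms of the observer gain, and studied the minimisation of their bounds. In \cite{MM18} they note that more general observers exist, and that $\alpha$ factors out of the $l_1$ bound but not out of the $l_2$ bound. All of these results are upper bounds. They leave open how much could be gained by abandoning the Luenberger form.

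The two extreme values of $\alpha$ suggest that nothing can be gained. For a linear filter with one input, the sensitivity at $\alpha=0$ is an $H_2$ norm, and the normalised sensitivity becomes comparable to the $H_\infty$ norm as $\alpha\to1$. Static gains suffice for both norms, by Kalman's theory and by the dual of the state feedback theory of \cite{KPR}. For intermediate $\alpha$, however, comparison with the $H_2$ norm only bounds the loss by $\sqrt{(1+\alpha)/(1-\alpha)}$. Moreover, for the $l_1$ criterion it is known that optimal state feedback can be dynamic \cite{DD}.

We show that, for a fixed number of outputs, the worst case loss is unbounded and has the exact order $\sqrt{\log(1/(1-\alpha))}$. For an arbitrary number of outputs it is at most polylogarithmic. The comparison is with Luenberger gains that are required only to be stabilising. Our example is a positive system that has a positive Luenberger observer, and a variant of it is a feasible instance of the design problem of \cite{MM18}. On these systems no sharper bound and no better choice of gain can remove the loss.

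The underlying question is one of analytic interpolation with a degree constraint, a subject developed for the $H_\infty$ and positive real settings in \cite{BGL}. We use several classical tools, which are credited where they appear. We are not aware of an earlier estimate of the cost of the degree constraint for the norm that arises here.

\subsection{Outline of paper}
Section \ref{S:back} fixes notation and states the problem. Section \ref{S:gen} states the lower bound for general observers and reduces it to the choice of a rational matrix function. Section \ref{S:des} makes this choice and completes the proof. Section \ref{S:tight} contains the example; it depends only on Section \ref{S:back}.

\section{Differential Privacy and Observers}\label{S:back}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_2$ for the norm of $l_2$ or $L^2$. The order $\geq$ on matrices is entrywise, $\succeq$ is the semidefinite order, $\rho$ is the spectral radius and $\re Z=(Z+Z^*)/2$. The symbol $\lesssim$ denotes an inequality up to an absolute constant.

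The system is
\[
x(k+1)=Ax(k),\qquad y(k)=Cx(k),\qquad A\in\mathbb R^{n\times n},\ C\in\mathbb R^{p\times n}.
\]
It is positive if $A,C\geq0$. As in \cite{LeNy,MM18}, we fix $K>0$ and $0\leq\alpha<1$, and write $y\sim y'$ if for some $k_0$
\begin{equation}\label{adj}
y(k)=y'(k)\quad(k<k_0),\qquad \|y(k)-y'(k)\|\leq K\alpha^{k-k_0}\quad(k\geq k_0).
\end{equation}
Rescaling the signals, we take $K=1$. Throughout, $\Lambda=1+\log\frac1{1-\alpha}$.

\begin{definition}\label{D:obs}
An observer is a map $\cO$ from the set of all sequences in $\mathbb R^p$ to sequences in $\mathbb R^n$ with two properties. The value $\cO(y)(k)$ depends only on $y(0),\dots,y(k-1)$, and $\cO(Cx)(k)-x(k)\to0$ uniformly for $x(0)$ in some open ball. Its $l_2$ sensitivity is $\Delta(\cO)=\sup_{y\sim y'}\|\cO(y)-\cO(y')\|_2$.
\end{definition}

No linearity, continuity or time invariance is assumed. The Luenberger observer with gain $L$ is
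\[
z(k+1)=(A-LC)z(k)+Ly(k),\qquad z(0)=0,\qquad \rho(A-LC)<1 .
\]
It is called positive if $LC\geq0$ and $A-LC\geq0$. The design problem of \cite{MM18} is to minimise an upper bound for its sensitivity subject to
\begin{equation}\label{feas}
LC\geq0,\qquad A-LC\geq0,\qquad\|A-LC\|<1 .
\end{equation}
Let $\DL$ be the infimum of $\Delta$ over all Luenberger observers, positive or not, and let $\DA$ be the infimum over all observers.

\begin{problem}
For given $\alpha$, how large can $\DL/\DA$ be?
\end{problem}

\subsection{Sensitivity and Poisson means}
Let $\zeta$ be the delay variable, so that a Luenberger observer has transfer function $\zeta(I-\zeta(A-LC))^{-1}L$. Unmarked integrals are over the unit circle $\T$ with normalised measure. Let $P_+$ and $P_-$ be the projections of $L^2$ onto the Hardy space $H^2$ and its complement $H^2_-$. A function is called real if its Fourier coefficients are real. For $|w|<1$, put
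\[
\kappa_w(\zeta)=\frac{1-|w|^2}{|\zeta-w|^2},\qquad \E_w\varphi=\int\varphi\kappa_w,\qquad
\M(\varphi)=\sup_{|w|\leq\alpha}\E_w\varphi,\qquad [G]^2=\sup_{v\in\mathbb C^p,\ \|v\|=1}\M(\|Gv\|^2).
\]

\begin{lemma}\label{L:norm}
For a real matrix function $G\in H^2$, we have $[G]/\sqrt2\leq\sqrt{1-\alpha^2}\,\Delta(G)\leq4[G]$.
\end{lemma}
\textbf{Proof:} Let $|w|=\alpha$ and $\|v\|=1$. The real and imaginary parts of the sequence $(\bar w^kv)_k$ are adjacent to $0$, so $\E_w\|Gv\|^2/(1-\alpha^2)\leq2\Delta(G)^2$. The maximum principle gives the first inequality.

For the second, let $u\sim0$ with $k_0=0$, and put $\ell=\lceil1/(1-\alpha)\rceil\leq2/(1-\alpha)$. Write $u=\sum_j\zeta^{j\ell}u_j$ with $\deg u_j<\ell$. Then $u_j(\zeta)=v_j(\alpha\zeta)=\int\kappa_{\alpha\xi}(\zeta)v_j(\xi)\,d\xi$, where $v_j$ is a polynomial with $\|v_j\|_2\leq\sqrt\ell\,\alpha^{j\ell}$. Jensen's inequality and Fubini's theorem give $\|Gu_j\|_2\leq[G]\|v_j\|_2$. Now sum over $j$, using $\alpha^\ell\leq1/e$. \done

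We record two facts about these means. For $\xi\in\T$ let $I_\xi=\{\zeta\in\T:|\zeta-\xi|\leq1-\alpha\}$. Suppose that $\varphi,v\geq0$ and that $v(\zeta)\leq16v(\xi)$ whenever $\zeta\in I_\xi$. Bounding $v$ by its averages over these arcs and using Fubini's theorem, we get
\begin{equation}\label{slow}
\int\varphi v\ \lesssim\ \Big(\sup_\xi\frac1{|I_\xi|}\int_{I_\xi}\varphi\Big)\int v\ \lesssim\ \M(\varphi)\int v .
\end{equation}
For $|w|\leq\alpha$, the function $|\zeta-w|^{-2}$ satisfies the hypothesis on $v$ with $4$ in place of $16$.

Next, let $r_0,\dots,r_{J-1}$ be those numbers $r_j=1-2^{-j}$ that do not exceed $\alpha$, so $J\leq2\Lambda$. Given $d=|\zeta-\alpha\xi|$, choose $j<J$ with $2^{-j-1}\leq d\leq2^{1-j}$. Then $|\zeta-r_j^2\xi|\leq5d$, so $\kappa_{r_j^2\xi}(\zeta)\geq1/(50d)$. Also $d\leq2|\zeta-s\xi|$ for $0\leq s\leq\alpha$. Cauchy's formula therefore gives, for $w=s\xi$,
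\begin{equation}\label{cauchy}
\|\E_wP_\pm u\|\leq\int\frac{\|u\|}{|\zeta-w|}\ \lesssim\ \sum_{j<J}\E_{r_j^2\xi}\|u\|\ \lesssim\ \Lambda\,\M(\|u\|).
\end{equation}

\section{Sensitivity for general observers}\label{S:gen}
Our first main result is the following lower bound.

\begin{proposition}\label{P:main}
For every detectable pair $(A,C)$ with $p$ outputs and every $0\leq\alpha<1$,
\[
\DA\ \gtrsim\ \frac{\DL}{\min\{\sqrt{p\Lambda},\,\Lambda^2\}} .
\]
\end{proposition}

Let $\cX\subseteq\mathbb R^n$ be the spectral subspace of $A$ for the eigenvalues of modulus greater than $1$. Negative powers of $A$ are taken on $\cX$. We assume detectability until the end of Section \ref{S:des}.

\subsection{Reduction to linear filters}
The next proof adapts Lindenstrauss's method of linearising Lipschitz maps by invariant means \cite[Ch.~7]{BL}.

\begin{lemma}\label{L:lin}
Let $\cX\neq\{0\}$, and let $\cO$ be an observer with $\Delta=\Delta(\cO)<\infty$. There is a real $n\times p$ polynomial $G=\sum_{k\geq1}G_k\zeta^k$ such that $[G]\leq2\sqrt{1-\alpha^2}\,\Delta$ and
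\begin{equation}\label{interp}
\sum_{k\geq1}G_kCA^{-k}x=x\qquad(x\in\cX).
\end{equation}
\end{lemma}
\textbf{Proof:} Let $\mathcal S$ be the space of sequences $u:\mathbb Z\to\mathbb R^p$ for which $|u|_t=\sum_{j<t}\|u(j)\|$ is finite for all $t$. For $x\in\cX$, it contains $y_x(j)=CA^jx$. Let $\bar y$ be the output generated by the centre $\bar x$ of the ball in Definition \ref{D:obs}. For a positive integer $q$, put $y_q^u(k)=\bar y(k)+q^2u(k-q)$, $k\geq0$. Define
\[
\Phi(u)(t)=\lim_q\ q^{-2}\big(\cO(y_q^u)-\cO(\bar y)\big)(q+t)
\]
along a fixed free ultrafilter. We claim that:
\begin{enumerate}
\item[(i)] $\|\Phi(u)(t)-\Phi(v)(t)\|\leq\Delta|u-v|_t$;
\item[(ii)] $\|\Phi(u)-\Phi(v)\|_2\leq\Delta$ if $u,v$ satisfy \eqref{adj} with some $k_0\in\mathbb Z$;
\item[(iii)] $\Phi(y_x)(t)=A^tx$ for $x\in\cX$.
\end{enumerate}
The estimate at time $q+t$ depends on $q+t$ samples. Changing them one at a time, we pass from the samples of $y_q^u$ to those of $y_q^v$ in at most $q+t+q^2|u-v|_t$ adjacent steps. This shows that the limit is finite and proves (i). In (ii), the whole sequences are joined by $q^2$ adjacent steps once $q$ is large. In (iii), the input is generated by the initial state $\bar x+q^2A^{-q}x$, which tends to $\bar x$.

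Let $\mathfrak m_v$ and $\mathfrak m_x$ be translation invariant means on the abelian groups $\mathcal S$ and $\cX$. Define, coordinate by coordinate,
\[
\Psi(u)=\mathfrak m_v\,\mathfrak m_x\big(\Phi(v+y_x+u)-\Phi(v+y_x)\big).
\]
Invariance of $\mathfrak m_v$ makes $\Psi$ additive, and (i) and (ii) pass to $\Psi$ by convexity. Property (iii) also holds for $\Psi$. Indeed, fix $v$ and $t$ and take $u=y_{x'}$. The inner mean is additive in $x'$, and by (i) and (iii) it differs from $A^tx'$ by at most $2\Delta|v|_t$. A bounded additive function is zero.

By (i) and additivity, $\Psi(u)(t)=\sum_{k\geq1}G_{t,k}u(t-k)$ with $\|G_{t,k}\|\leq\Delta$. Let $G_k$ be a Banach limit of $G_{t,k}$ as $t\to\infty$. The resulting time invariant filter satisfies \eqref{interp} by (iii). It has sensitivity at most $\Delta$ by (ii), shift invariance and convexity. Thus $0<[G]\leq\sqrt{2(1-\alpha^2)}\,\Delta$.

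It remains to make $G$ a polynomial. Its Fej\'er means are averages of rotations of $G$, so they do not increase $[G]$. They satisfy \eqref{interp} up to an error that tends to zero. By \eqref{interp} and the Cayley--Hamilton theorem, the map $x\mapsto(CA^{-k}x)_{k=1}^n$ is injective on $\cX$. The error can therefore be removed by a change in $G_1,\dots,G_n$ that also tends to zero. \done

\subsection{From linear filters to Luenberger gains}
Eigenvalues on the unit circle cost nothing, as we now check.

\begin{lemma}\label{L:low}
If $\rho(A-LC)\leq1$ and $\widehat G=\zeta(I-\zeta(A-LC))^{-1}L$ has no pole in the closed unit disc, then $\DL\leq\Delta(\widehat G)$.
\end{lemma}
\textbf{Proof:} Put $M=A-LC$. We use the low gain lemma of \cite{LSS}: if $(M,C)$ is detectable and $\rho(M)\leq1$, then the stabilising solution of
\[
\Pi=M\Pi M^T+sI-M\Pi C^T(I+C\Pi C^T)^{-1}C\Pi M^T
\]
tends to $0$ as $s\downarrow0$. Let $L'=M\Pi C^T(I+C\Pi C^T)^{-1}$ and $M'=M-L'C$. Then $\Pi=M'\Pi M'^T+L'L'^T+sI$, so $G'=\zeta(I-\zeta M')^{-1}L'$ tends to $0$ in $H^2$. The stabilising gain $L+L'$ has transfer function $\widehat G+G'(I-C\widehat G)$. The sensitivity of the second term is at most its $H^2$ norm divided by $1-\alpha$, and so tends to $0$. \done

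Taking $L=0$ proves Proposition \ref{P:main} when $\cX=\{0\}$. From now on let $\nu=\dim\cX>0$. Consider the complex span $\cD\subset H^2_-$ of the functions
\[
\zeta^{-1}\Big(v+\sum_{k\geq1}CA^{-k}x\,\zeta^{-k}\Big),\qquad v\in\mathbb R^p,\ x\in\cX .
\]
By detectability, $\dim\cD=p+\nu$. The space $\cD\oplus H^2$ is invariant under multiplication by $\zeta$ and under conjugation of coefficients. The finite dimensional case of the Beurling--Lax theorem \cite{Nik} therefore provides a real rational $p\times p$ function $B$, analytic on the closed disc and unitary on $\T$, such that
\[
\cD\oplus H^2=B^*H^2
\]
and $\det B$ has exactly $p+\nu$ zeros in the disc. Since $\zeta^{-1}\mathbb C^p\subset\cD$, we have $B(0)=0$.

Call a real $p\times p$ function $D$ \emph{admissible} if its columns lie in $\cD$ and $a=BD$ is invertible throughout the closed disc. We then write $S=D^{-1}=a^{-1}B$. This function is analytic on the closed disc.

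\begin{lemma}\label{L:gain}
Let $G$ be as in Lemma \ref{L:lin} and let $D$ be admissible. Then $\widehat G=P_-(GD)S$ is a stable transfer function and $\DL\leq\Delta(\widehat G)$.
\end{lemma}
\textbf{Proof:} Write $\zeta D=D_0+\sum_{k\geq1}CA^{-k}\Xi\zeta^{-k}$ with $\Xi:\mathbb R^p\to\cX$. By \eqref{interp},
\[
N:=\zeta P_-(GD)=\sum_{k\geq0}A^{-k}\Xi\zeta^{-k}=-\zeta(I-\zeta A)^{-1}A\Xi .
\]
Hence $\zeta D=CN+\Theta$, where $\Theta=D_0-C\Xi$. As a rational function, $\zeta D$ takes the value $\Theta$ at $0$, and its inverse $a^{-1}B/\zeta$ is analytic there. So $\Theta$ is invertible.

Put $L=-A\Xi\Theta^{-1}$. Then $(I-\zeta A)N=\zeta L(\zeta D-CN)$, which rearranges to $\widehat G=\zeta(I-\zeta(A-LC))^{-1}L$. The range of $L$ lies in $\cX$, and
\[
\det\big(I-\zeta(A-LC)|_{\cX}\big)=\det(I-\zeta A|_{\cX})\,\frac{\det a}{\det(B/\zeta)\det\Theta}.
\]
Both $\det(I-\zeta A|_{\cX})$ and $\det(B/\zeta)$ have exactly $\nu$ zeros in the closed disc, so the polynomial on the left has none. Thus $A-LC$ is stable on $\cX$. On $\mathbb R^n/\cX$ it agrees with $A$, so Lemma \ref{L:low} applies. \done

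\section{Observer design and proof of the lower bound}\label{S:des}
By Lemmas \ref{L:norm}, \ref{L:lin} and \ref{L:gain}, it is enough to find an admissible $D$ for which $[P_-(GD)S]$ is not much larger than $[G]$. We give two designs. Both come from the next lemma, which combines the central solution of Adamyan, Arov and Krein \cite{AAK} with the least squares reduction of Mullis and Roberts \cite{MR}.

\begin{lemma}\label{L:Q}
Let $F$ and $\Gamma$ be bounded analytic functions, whose values are $p\times p$ matrices and operators from $\mathbb C^p$ to a Hilbert space respectively. Suppose that the Hermitian form
\[
\cQ(f)=\int\big(2\re\langle Ff,f\rangle-\|P_-(\Gamma f)\|^2\big)
\]
is positive definite on $\cD$, and is unchanged when the coefficients of $f$ are conjugated. Define $D$, with columns in $\cD$, by
\begin{equation}\label{repr}
\cQ(f,D\eta)=\langle(Bf)(0),\eta\rangle\qquad(f\in\cD,\ \eta\in\mathbb C^p).
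\end{equation}
Then $D$ is admissible and $a(0)\succ0$. Moreover, each $f=D\eta$ satisfies, at every point of $\T$,
\begin{equation}\label{ident}
2\re\langle P_-(Ff),f\rangle-\|P_-(\Gamma f)\|^2=\cQ(f)=\langle a(0)\eta,\eta\rangle .
\end{equation}
\end{lemma}
\textbf{Proof:} Uniqueness shows that $D$ is real. For $\eta\neq0$, testing \eqref{repr} with $B^*\eta\in\cD$ shows that $D\eta\neq0$. Hence $\langle a(0)\eta,\eta\rangle=\cQ(D\eta)>0$.

Suppose that $a(\lambda)\eta=0$ with $|\lambda|\leq1$ and $\eta\neq0$. Put $f=D\eta/(\zeta-\lambda)$. Both $f$ and $\zeta f$ lie in $H^2_-\cap B^*H^2=\cD$, and $\cQ(\zeta f,D\eta)=0$ by \eqref{repr}. Also $\cQ(\zeta f)\geq\cQ(f)$, since multiplying a function by $\zeta$ cannot increase the norm of its $P_-$ part. As $\lambda f=\zeta f-D\eta$, we reach the contradiction
\[
|\lambda|^2\cQ(f)=\cQ(\zeta f)+\cQ(D\eta)>\cQ(f).
\]

Now let $f=D\eta$, and let $\varphi$ be the left side of \eqref{ident}. It is real valued, and it is continuous because $f$ is rational. For $k\geq0$ we have $\int\zeta^k\varphi=\cQ(P_-(\zeta^kf),f)$. This vanishes for $k\geq1$, by \eqref{repr} and $B(0)=0$. So $\varphi$ is constant. \done

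In the rest of this section, for $u\in H^2_-$ and $|w|<1$, the notation $u(w)$ means the harmonic extension $\E_wu$.

\subsection{A design for a fixed number of outputs}
We cut $G$ at height $R$ and treat the bounded part by an $H_\infty$ design, at a cost of $R$. The remainder has Poisson means of order $1/R$, so \eqref{cauchy} suggests that it costs $\Lambda/R$. For this to be true, $D$ must not be much smaller on a short arc than on the longer arcs around it. We enforce that property by adding auxiliary outputs to the $H_\infty$ problem.

\begin{lemma}\label{L:sqrt}
For every real $n\times p$ polynomial $G$, there is an admissible $D$ with $[P_-(GD)S]\lesssim\sqrt{p\Lambda}\,[G]$.
\end{lemma}
\textbf{Proof:} Since $\M(\|G\|_F^2)\leq p[G]^2$, we may normalise $\M(\|G\|_F^2)=1$ and prove a bound of order $R=\sqrt\Lambda$. All points $w$ below satisfy $|w|\leq\alpha$.

\emph{Step 1: cutting $G$.} We modify the usual outer function cut-off (see \cite{Kis}). Let $u=\log^+(\|G\|_F/R)$, so that $\M(u^2)\leq R^{-2}$. Let $U\in H^2$ have $\re U=u$ on $\T$ and $U(0)\in\mathbb R$. Put
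\[
W(\zeta)=U(\zeta)-U(\alpha\zeta),\qquad G'=e^{-W}G,\qquad G''=G-G'.
\]
We have $0\leq\re U(\alpha\zeta)\leq1/R\leq1$. Every scalar $\psi\in H^2$ satisfies $\E_w|\psi-\psi(w)|^2\leq2\E_w(\re\psi)^2$, and for $\psi=U$ or $\psi=W$ the right side is $\lesssim R^{-2}$. Since $\kappa_{\alpha w}\leq8\kappa_w$, we also have $|W(w)|\leq\E_{\alpha w}|U-U(w)|\lesssim1/R$. Thus $\M(|W|^2)\lesssim R^{-2}$. As $\re W\geq-1$, we have $|1-e^{-W}|\leq\min\{1+e,e|W|\}$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{cut}
\|G'\|\leq eR,\qquad\M(\|G'\|^2)+\M(\|G''\|_F^2)\lesssim1,\qquad\M(\|G''\|)\lesssim1/R .
\end{equation}

\emph{Step 2: choosing $D$.} Let $\sigma_j$ be the uniform probability measure on $|w|=r_j$, and put $\mu=J^{-1}\sum_{j<J}(1-r_j^2)\sigma_j$. Then $\int|\zeta-w|^{-2}d\mu(w)=1$ for $\zeta\in\T$. With $t=1/16$, define
\[
\Gamma_w=\frac{B-B(w)}{\zeta-w},\qquad \Gamma v=t\big(R^{-1}G'v,\ (\Gamma_wv)_w\big)\in\mathbb C^n\oplus L^2(\mu;\mathbb C^p).
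\]
Then $\|\Gamma\|\leq t\sqrt{e^2+4}\leq1/4$. Since $G'$ and $B$ are real and $\mu$ is invariant under conjugation, Lemma \ref{L:Q} applies with $F=I/2$. This defines $D$.

Fix $\eta$, and put $f=D\eta$, $b=a\eta$ and $h=R^{-1}P_-(G'f)$. Subtracting the analytic function $(b-b(w))/(\zeta-w)$ from $\Gamma_wf$ shows that $P_-(\Gamma_wf)=(b(w)-B(w)f)/(\zeta-w)$. So \eqref{ident} reads
\[
\|f\|^2=\cQ(f)+t^2\|h\|^2+t^2\int\frac{\|b(w)-B(w)f\|^2}{|\zeta-w|^2}\,d\mu(w).
\]
Set
\[
V(\zeta)=\cQ(f)+t^2\int\frac{\|b(w)\|^2}{|\zeta-w|^2}\,d\mu(w).
\]
Since $\|B(w)\|\leq1$, the triangle inequality gives
\begin{equation}\label{V}
t\|h\|\leq\|f\|,\qquad V\leq3\|f\|^2,\qquad\|f\|^2\leq4V+2t^2\|h\|^2 .
\end{equation}
Moreover $V(\zeta)\leq4V(\xi)$ whenever $\zeta\in I_\xi$.

\emph{Step 3: two weighted estimates.} Here we follow the argument of Helson and Szeg\H{o} \cite{HS}. Let $H=P_-(\Gamma D)$, so that $\|HS\|\leq1$ by \eqref{ident}. For $\psi\in\cD$, equation \eqref{repr} says that
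\[
\int\langle\psi,(D-\Gamma^*H)\eta\rangle=\int\langle B\psi,\eta\rangle .
\]
Both sides vanish for $\psi\in H^2$, so the equation holds on all of $B^*H^2$. It follows that the bounded function $(D^*-H^*\Gamma)B^*$ is analytic. So is its product with $a$, namely
\[
Z=D^*(I-Y)D,\qquad Y=(HS)^*\Gamma,\qquad\|Y\|\leq1/4 .
\]
On $\T$ we have $\re Z\succeq\frac34D^*D$, which is uniformly positive definite. Hence $Z^{-1}=S(I-Y)^{-1}S^*$ is also bounded and analytic. Note that $\|(I-Y)^{-1}-I\|\leq1/3$ and $SS^*=a^{-1}(a^{-1})^*$. Therefore
\[
(a(w)^*a(w))^{-1}\preceq\E_w(SS^*)\preceq\tfrac32\re(Z(w)^{-1})\preceq\tfrac32(\re Z(w))^{-1}\preceq2(\E_w(D^*D))^{-1}.
\]
Inverting, we obtain the first estimate:
\begin{equation}\label{A2}
\E_w\|f\|^2\leq2\|b(w)\|^2 .
\end{equation}

Next put $N=P_-(G''D)$, $X_-=N-N(w)$ and $X_+=G''D-X_-$. The function $X_+Z^{-1}X_-^*$ is analytic and vanishes at $w$, so its Poisson mean at $w$ is zero. For the inner product $\E_w\operatorname{tr}(XX'^*)$, the cosine of the angle between $X_+S$ and $X_-S$ is therefore at most $1/3$ in modulus. Their sum is $G''$. This gives the second estimate:
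\begin{equation}\label{near}
\E_w\|(N-N(w))S\|_F^2\leq\tfrac98\,\E_w\|G''\|_F^2\lesssim1 .
\end{equation}

\emph{Step 4: the term $N(w)$.} Let $\omega^2=\E_w\|h-h(w)\|^2$. The function $h-h(w)$ is orthogonal to $H^2$ for the weight $\kappa_w$. Together with \eqref{V}, this gives
\[
\omega^2\leq R^{-2}\E_w\|G'f\|^2\leq R^{-2}\E_w\Big(\|G'\|^2\big(4V+4t^2\|h(w)\|^2+4t^2\|h-h(w)\|^2\big)\Big).
\]
The last of the three terms contributes at most $4t^2e^2\omega^2\leq\omega^2/2$. By \eqref{V} and \eqref{A2}, both $\E_wV$ and $\|h(w)\|^2$ are $\lesssim\|b(w)\|^2$. Using \eqref{cut}, and \eqref{slow} with $v=V\kappa_w$, we conclude that $\omega\lesssim\|b(w)\|/R$.

By \eqref{V}, $\|f\|\lesssim V^{1/2}+\|h(w)\|+\|h-h(w)\|$. Multiply by $\|G''\|$ and take Poisson means. For the first two terms use \eqref{slow} and \eqref{cut}, and for the third use the Cauchy--Schwarz inequality. The result is
\[
\E_w(\|G''\|\,\|f\|)\lesssim\|b(w)\|/R .
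\]
The semigroup property of the Poisson kernel says that $\sum_{j<J}\kappa_{r_j^2\xi}=J\int\kappa_w|\xi-w|^{-2}d\mu(w)$ for $\xi\in\T$. Hence \eqref{cauchy} yields
\[
\|N(\alpha\xi)\eta\|\ \lesssim\ \frac JR\int\frac{\|b(w)\|}{|\xi-w|^2}\,d\mu(w)\ \lesssim\ \frac\Lambda R\,V(\xi)^{1/2}.
\]
For $\zeta\in I_\xi$ we have $V(\xi)\leq4V(\zeta)\leq12\|D(\zeta)\eta\|^2$. As $\eta$ was arbitrary, $\|N(\alpha\xi)S\|\lesssim\Lambda/R$ on $I_\xi$.

\emph{Step 5: conclusion.} For $\xi\in\T$, write
\[
P_-(GD)S=P_-(G'D)S+(N-N(\alpha\xi))S+N(\alpha\xi)S .
\]
The first term has norm at most $16R$ by \eqref{V}. By \eqref{near} and Step 4, the average of $\|P_-(GD)S\|^2$ over $I_\xi$ is $\lesssim R^2+1+\Lambda^2/R^2\lesssim\Lambda$. The first inequality of \eqref{slow}, with $v=\kappa_w$, finishes the proof. \done

\subsection{A design for any number of outputs}
\begin{lemma}\label{L:free}
For every real $n\times p$ polynomial $G$, there is an admissible $D$ with $[P_-(GD)S]\lesssim\Lambda^2[G]$.
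\end{lemma}
\textbf{Proof:} Normalise $[G]=1$, and again let $|w|\leq\alpha$. Applying \eqref{cauchy} to the scalar functions $\langle Gu,Gv\rangle$, with $v$ a constant unit vector, gives
\begin{equation}\label{GG}
\|\E_wP_\pm(G^*Gu)\|\lesssim\Lambda\,\M(\|Gu\|^2)^{1/2}.
\end{equation}
The polynomial $F_0=P_+(G^*G)-\frac12\int G^*G$ therefore satisfies $\|F_0(w)\|\lesssim\Lambda$, and $F_0+F_0^*=G^*G$. Let $\tau=c/\Lambda$, where $c\leq1/2$ is a small absolute constant. We apply Lemma \ref{L:Q} with $F=I/2+\tau^2F_0$ and $\Gamma=\tau^2G$. This is allowed, because
\begin{equation}\label{coer}
\cQ(f)\geq\tfrac12\int(\|f\|^2+\tau^2\|Gf\|^2).
\end{equation}

Fix $f=D\eta$, and put $\beta^2=\M(\|f\|^2+\tau^2\|Gf\|^2)$, $h=P_-(\Gamma f)$ and
\[
g=P_-(Ff)=f/2+\tau^2\big(P_-(G^*Gf)-F_0^*f\big).
\]
By \eqref{cauchy} and \eqref{GG}, both $\|h(w)\|$ and $\|g(w)-f(w)/2\|$ are $\lesssim c\beta$. On $H^2_-$ define
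\[
T_wu=\sqrt{1-|w|^2}\,P_-\Big(\frac u{1-\bar w\zeta}\Big)=\sqrt{1-|w|^2}\,\frac{u-u(w)}{1-\bar w\zeta}.
\]
This operator preserves $\cD$ and commutes with $u\mapsto P_-(Fu)$ and $u\mapsto P_-(\Gamma u)$. The Poisson mean of \eqref{ident} is therefore
\[
\cQ(f)=2\re\langle g(w),f(w)\rangle-\|h(w)\|^2+\cQ(T_wf)\geq\|f(w)\|^2+\cQ(T_wf)-O(c)\beta^2 .
\]
By \eqref{coer} and $[G]=1$, we have $\|f(w)\|^2+\cQ(T_wf)\geq\frac14\E_w(\|f\|^2+\tau^2\|Gf\|^2)$. Taking the supremum over $w$, with $c$ small enough, we find
\begin{equation}\label{beta}
\beta^2\leq8\cQ(f)=8\|a(0)^{1/2}\eta\|^2 .
\end{equation}

Let $\widehat G=P_-(GD)S$ and $\widehat F=P_-(FD)S=F-\tau^2P_+(G^*GD)S$. The function $\widehat F$ is analytic. For a unit vector $v$, evaluate \eqref{ident} at $\zeta$ with $\eta=S(\zeta)v$. This gives
\[
\tau^4\|\widehat Gv\|^2+\|a(0)^{1/2}Sv\|^2=2\re\langle\widehat Fv,v\rangle .
\]
Take Poisson means and put $s=\|a(0)^{1/2}S(w)v\|$. By \eqref{GG}, and \eqref{beta} with $\eta=S(w)v$, we get
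\[
\tau^4\E_w\|\widehat Gv\|^2+s^2\lesssim1+s .
\]
Hence $s\lesssim1$ and $[\widehat G]\lesssim\tau^{-2}\lesssim\Lambda^2$. \done

Lemmas \ref{L:sqrt} and \ref{L:free} complete the proof of Proposition \ref{P:main}.

\section{Tightness for positive systems}\label{S:tight}
\subsection{The single output case}
\begin{proposition}\label{P:ex}
There is an $\alpha_0<1$ with the following property. For each $\alpha\in[\alpha_0,1)$, there is a positive single output system of order $n\leq1/(1-\alpha)$ that has a positive Luenberger observer, and a linear time invariant observer $\cO$ of order at most $3n+2$, such that
\[
\DL\gtrsim\frac1{\sqrt{1-\alpha^2}},\qquad\Delta(\cO)\lesssim\frac1{\sqrt{\Lambda(1-\alpha^2)}} .
\]
\end{proposition}

Appending zero rows to $C$ gives the same gap for any number of outputs. Thus Proposition \ref{P:main} has the right order in $\alpha$ for every fixed $p$.

\begin{example}\label{E}
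Choose an even $n$ such that $m=2n$ satisfies $1/m\leq1-\alpha\leq2/m$. Put $\gamma=400/\log n$, so that $\gamma\lesssim1/\Lambda$. We take $\alpha_0$ so close to $1$ that $\gamma\leq1/5$. Let
\[
r=e^{\gamma/m},\qquad\omega_j=\mathrm i\,e^{2\pi\mathrm ij/m},\qquad\lambda_j=r\omega_j\qquad(1\leq j\leq n-1).
\]
These points lie in the open left half plane and are closed under conjugation, so $\prod_{j\geq1}(z-\lambda_j)$ has positive coefficients. For a sufficiently large $\lambda_0\geq\gamma^{-1/2}$, it follows that
\[
\chi(z)=\prod_{j=0}^{n-1}(z-\lambda_j)=z^n-\sum_{k=1}^nf_kz^{n-k},\qquad f_k>0 .
\]
Let $A_0$ be the Leslie matrix with first row $(f_1,\dots,f_n)$ and ones on the subdiagonal. For a small $d>0$, let
\[
T=\operatorname{diag}(d,d,1,d,\dots,d),\qquad A=TA_0T^{-1},\qquad C=d^{-1}e_1^T .
\]
\end{example}

The gain $L=dAe_1$ deletes the first column of $A$ and leaves a nonnegative nilpotent matrix. It therefore defines a positive observer. The next two lemmas, together with Lemma \ref{L:norm}, prove Proposition \ref{P:ex}.

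\begin{lemma}
If $d$ is small enough, the system in Example \ref{E} has a linear observer $G$ of order at most $3n+2$ with $[G]\lesssim\sqrt\gamma$.
\end{lemma}
\textbf{Proof:} For $k\geq n$ we have $x_1(k)=d\sum_jf_jy(k-j)$, $x_3(k)=y(k-2)$, and $x_j(k)=d\,y(k-j+1)$ for all other $j$. We estimate every coordinate except $x_3$ by these formulae, using $n$ delays. Their contribution to $[G]$ tends to $0$ with $d$. For $x_3$ we use the filter
\[
g=\zeta^2\phi+\lambda_0^{-1}\zeta(1-\phi),\qquad\phi(\zeta)=\frac{1-e^{-2\gamma}}{1-e^{-\gamma}\zeta^m},
\]
of order at most $m+2$. The difference
\[
g-\zeta^2=\frac{e^{-2\gamma}\zeta(1-\lambda_0\zeta)(1-e^\gamma\zeta^m)}{\lambda_0(1-e^{-\gamma}\zeta^m)}
\]
vanishes at every point $1/\lambda_j$. It thus cancels all poles of the generating function of $y$, and the estimation error decays exponentially, uniformly for bounded initial states.

On $\T$ we have $|\phi|^2=(1-e^{-2\gamma})\sum_{k\in\mathbb Z}e^{-\gamma|k|}\zeta^{mk}$. Since $\alpha^m\leq1/e$, this gives $[\phi]^2\leq2\gamma\sum_ke^{-|k|}\leq5\gamma$. Finally $\lambda_0^{-1}\leq\sqrt\gamma$, so $[g]\lesssim\sqrt\gamma$. \done

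The filter $\phi$ has poles all around the circle. A Luenberger observer has only $n$ poles, and we now show that low sensitivity forces all but one of them to lie next to the $\lambda_j$. Their phase contributions then add up like a harmonic series.

\begin{lemma}
Every Luenberger observer $G$ for Example \ref{E} satisfies $[G]>1/11$.
\end{lemma}
\textbf{Proof:} Suppose that $[G]\leq1/11$. We use the variable $z=1/\zeta$. Let $g(z)=e_3^T(zI-A+LC)^{-1}L$. Let $q_1,\dots,q_n$ be the eigenvalues of $A-LC$, which we call the poles. The eigenvector $v$ of $A$ for $\lambda_j$ with $Cv=1$ satisfies $(\lambda_jI-A+LC)v=L$ and $v_3=\lambda_j^{-2}$. Hence
\begin{equation}\label{values}
g(\lambda_j)=\lambda_j^{-2}\qquad(0\leq j\leq n-1).
\end{equation}

\emph{Step 1: each $\omega_j$ has a pole at distance less than $1/m$.} Let $f$ be strictly proper with denominator $\prod_k(z-s_k)$, where $|s_k|<1$. Such functions have the orthonormal Takenaka--Malmquist basis
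\[
\frac{\sqrt{1-|s_k|^2}}{z-s_k}\prod_{l<k}\frac{1-\bar s_lz}{z-s_l}.
\]
Consequently $|f(\lambda)|^2\leq\|f\|_2^2\sum_k(1-|s_k|^2)/|\lambda-s_k|^2$ for $|\lambda|>1$. Apply this at $\lambda_j$ to $f=g\sqrt{1-\alpha^2}/(z-\alpha\omega_j)$, for which $\|f\|_2\leq1/11$. We have $r-1\leq1/(4m)$, so $r^4\leq2$ and $\beta:=(1-\alpha^2)/(r-\alpha)^2\geq m/2$. Since $|\lambda_j-q_k|\geq|\omega_j-q_k|$, we obtain
\begin{equation}\label{mass}
\sum_{k=1}^n\kappa_{q_k}(\omega_j)\geq(121r^{-4}-1)\beta\geq29m\qquad(1\leq j\leq n-1).
\end{equation}

Call $j$ \emph{bare} if no pole is at distance less than $1/m$ from $\omega_j$, and let $s$ be the number of bare indices. For every other index, select one such pole. Since $|\omega_j-\omega_l|\geq4|j-l|/m$, no pole is selected twice, and $s+1$ poles remain.

The pole selected for $l$ has $1-|q|^2\leq2/m$ and lies at distance at least $3|j-l|/m$ from $\omega_j$. For a bare $j$, the selected poles thus contribute at most $2\sum_{k\geq1}2m/(9k^2)<m$ to \eqref{mass}.

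For a bare $j$ and any pole $q$, we have $\kappa_q(\omega_j)\leq4\kappa_q$ on the arc $|z-\omega_j|\leq1/m$. These arcs are disjoint and each has measure at least $1/(\pi m)$. So a single pole contributes at most $4\pi m$ in total over all bare indices.

Summing \eqref{mass} over the bare indices now gives $29ms\leq ms+4\pi m(s+1)$, which forces $s=0$. We relabel the poles so that $|q_j-\omega_j|<1/m$ for $1\leq j\leq n-1$.

\emph{Step 2: the phase.} By \eqref{values},
\[
1-z^2g(z)=\frac{\ell(z)(z-\lambda_0)}{z-q_n}\prod_{j=1}^{n-1}\frac{z-\lambda_j}{z-q_j},
\]
where $\ell$ is a polynomial of degree at most $1$. On $|z|=1/\alpha$ we have $|g|\leq[G]\leq1/11$, so the left side has positive real part there. Let $\theta(w)$ be the change in $\arg(z-w)$ as $z$ runs anticlockwise along the right half of this circle. For any $w$ off the circle, $|\theta(w)|\leq2\pi$. The argument of the left side changes by less than $\pi$, and hence
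\begin{equation}\label{phase}
\sum_{j=1}^{n-1}\big(\theta(q_j)-\theta(\lambda_j)\big)\leq7\pi .
\end{equation}

Put $b=\log(1/\alpha)$, so that $\sinh b\leq4/m$. If $|w|<1/\alpha$ and $\re w<0$, then $\theta(w)$ is the angle subtended at $w$ by the points $\pm\mathrm i/\alpha$, namely
\[
\theta(w)=\frac\pi2+\arctan\frac{\sinh(b-\log|w|)}{|\cos\arg w|}.
\]
Let $c_j=\sin(2\pi j/m)$, so that $4\min\{j,n-j\}/m\leq c_j\leq2\pi j/m$. We know that $|q_j|<1$, $\re q_j<0$ and $|\cos\arg q_j|\leq c_j+2/m$. The derivative of $\arctan$ on $[0,1]$ lies between $1/2$ and $1$. Therefore
\[
\theta(q_j)-\theta(\lambda_j)\geq\arctan\frac{\sinh b}{c_j+2/m}-\arctan\frac{\sinh(b-\gamma/m)}{c_j}\geq\frac\gamma{2mc_j}-\frac8{m^2c_j^2}.
\]
The sum over $j$ is at least $\frac\gamma{4\pi}\log n-2=\frac{100}\pi-2>7\pi$. This contradicts \eqref{phase}. \done

If nonnegative estimates are wanted, we can replace each coordinate of $\cO(y)$ by its positive part. This does not increase the sensitivity, and it preserves convergence for nonnegative initial states.

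\subsection{An example that admits a contractive gain}
The gap persists on systems for which the norm constraint in \eqref{feas} can also be met.

\begin{proposition}
For each $\alpha\in[\alpha_0,1)$, there is a positive system with $p=n$ for which \eqref{feas} is feasible and the two estimates of Proposition \ref{P:ex} hold.
\end{proposition}
\textbf{Proof:} Keep $A$ from Example \ref{E}, and take $C_s=\operatorname{diag}(d^{-1},s,\dots,s)$ with $s>0$. The gain $AC_s^{-1}$ satisfies \eqref{feas}. The observer $\cO$ can ignore the new outputs, and its sensitivity is then unchanged.

Let $\Delta_1>0$ be the value of $\DL$ for $(A,C)$. It suffices to show that the value for $(A,C_s)$ is at least $\Delta_1/2$ when $s$ is small. If not, there are gains $L_s$, along a sequence $s\to0$, whose sensitivities are below $\Delta_1/2$. Then $\|L_s\|\leq\Delta_1/2$, so along a subsequence their first columns tend to a vector $l$. It follows that $A-L_sC_s\to M=A-lC$, with $\rho(M)\leq1$.

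By Fatou's lemma, the filter $\zeta(I-\zeta M)^{-1}l$ has sensitivity at most $\Delta_1/2$. In particular $M^kl\to0$. A left eigenvector of $M$ with an eigenvalue on $\T$ would therefore annihilate $l$, and would be a left eigenvector of $A$ with the same eigenvalue. But $A$ has no eigenvalue on $\T$. So $\rho(M)<1$, which contradicts the definition of $\Delta_1$. \done

\section{Conclusions and future work}
For detectable systems with a fixed number of outputs, restricting to Luenberger observers raises the infimal $l_2$ sensitivity by at most a factor of order $\sqrt\Lambda$. Positive single output systems attain this order as $\alpha\to1$. The same factor governs the standard deviation of the noise in the Gaussian mechanism. We have not optimised the constants, and the value of $\alpha_0$ in our proof is extremely close to $1$. The example establishes the order of growth and does not indicate a gain of practical size.

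Two questions remain open.
\begin{itemize}
\item When $p$ is unrestricted, the worst case ratio lies between the orders $\sqrt\Lambda$ and $\Lambda^2$. We do not know its exact order.
\item The gains of Section \ref{S:des} need not be positive or satisfy \eqref{feas}, and we have not controlled their rate of convergence. It would be of interest to make the same comparison when both classes of observers must meet such requirements.
\end{itemize}

\end{document}
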